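# A Noise Threshold for the Exponential Advantage of Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does an optimizer gain by observing the inner variables of a causal system? Sussex, Makarova and Krause (2023) argue that the gain can be exponential in the number $m$ of variables, with the binary tree as their example. Their argument compares two upper bounds. We determine how far it can be turned into a separation. Let $K$ be the maximum number of parents, and let $\theta$ be the probability that the noise at a node is smaller than the amplitude of the mechanisms. For uniform noise there is a sharp threshold at $K\theta=1$. Above it, we construct graphs of logarithmic depth on which every algorithm that sees only the reward has linear regret for $e^{\Omega(m)}$ rounds, while polynomially many rounds suffice with full observations. Below it, the reward alone gives regret $O(T^{1-c})$ on every graph, independently of $m$. On trees the gain is never exponential when $\theta<1$, which includes Gaussian noise of any variance, but it can be stretched exponential.

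## 1 Introduction

Causal Bayesian optimization (CBO) maximizes a reward by intervening on a system with a known causal graph and unknown mechanisms. After each intervention it measures every variable. Standard Bayesian optimization measures only the reward. Measurements are costly, so one would like to know what the extra ones buy.

Sussex et al. (2023) bound the regret of their model-based algorithm, MCBO, by a quantity exponential only in the depth and in-degree of the graph. The usual black-box bound is exponential in the number of actions. They infer a potentially exponential improvement on graphs such as the binary tree. This leaves open whether a better algorithm could do nearly as well from the reward alone.

Without noise the question is easy, because a tree of AND gates hides one good action among exponentially many. In their model, however, noise enters at every node and is passed downstream, and enough of it makes this needle exponentially faint. Error correction can restore the signal. But a gate that tolerates errors also responds to partly correct inputs, which may guide the optimizer. A hard instance must amplify the right action while revealing almost nothing about wrong ones. We show when this is possible.

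**Contributions**

- We prove that the exponential improvement holds against every reward-only algorithm, on suitable graphs, throughout the range $K\theta>1$ for uniform noise. A bound of $e^{\Omega(\sqrt m)}$ covers the squared exponential kernel, and also small Gaussian noise.
- We show that this range cannot be extended. For $K\theta\le 1$ the cost of reward-only optimization is bounded independently of $m$. For $K\theta<1$ it is polynomial in the inverse accuracy.
- We show that noisy trees do not give an exponential improvement. For uniform noise above the threshold, their cost lies between two stretched exponentials.
- We show that the assumption of full observation can hardly be weakened. On these trees, polynomial cost requires observing $m/\operatorname{polylog}(m)$ nodes.

## 2 Background and Problem Statement

We use the soft intervention model of Sussex et al. (2023), with scalar variables and no cardinality constraint.

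**Structural causal models.** A directed acyclic graph (DAG) $\mathcal G$ has topologically ordered nodes $1,\dots,m$, each with at most $K\ge2$ parents. Write $Z_i$ for the values of the parents of $i$. An action is a vector $a\in[0,1]^{m-1}$, and the structural causal model (SCM) responds with

$$X_i=f_i(Z_i,a_i)+\omega_i\quad(i<m),\qquad Y=X_m=f_m(Z_m)+\omega_m .$$

The graph is known and the mechanisms $f_i$ are unknown. The reward function is $F(a)=\mathbb E[Y\mid a]$. Nodes without parents are *sources*.

**Regularity assumptions.** The noise variables are independent across nodes and rounds. They share a known density $p$ that is bounded, symmetric, nonincreasing on $[0,\infty)$ and sub-Gaussian. Each $f_i$ is $L$-Lipschitz and satisfies $|f_i|\le b$. Our key parameter is

$$\theta=\Pr(|\omega_i|\le b).$$

*Uniform noise* means uniform on $[-1,1]$, so that $\theta=\min(b,1)$. Gaussian noise always has $\theta<1$.

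Sussex et al. assume Lipschitz mechanisms in a ball of radius $\mathcal B$ of a reproducing kernel Hilbert space (RKHS), with kernel at most one. Our upper bounds apply to that class with $b=\mathcal B$, or with any smaller known amplitude. In our lower bounds, amplitude and RKHS norm are separate constants.

**Performance metric.** The cumulative regret is $R_T=\sum_{t\le T}(\max F-F(a_t))$. Suppose the agent observes a fixed set $O$ of nodes that contains the reward. For $\varepsilon\in(0,1)$, let $\tau_O(\varepsilon)$ be the least $T\ge1$ at which some algorithm guarantees $\mathbb ER_T\le\varepsilon T$ for all mechanisms in the class. We write $\tau_Y$ when only the reward is observed and $\tau_{\rm all}$ when every node is.

Positive constants $c,C$ may change from line to line. They depend on $K,p,b,L$ and on any kernel named, but never on $\mathcal G$, $m$, $T$ or $\varepsilon$.

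### 2.1 Related Work

CBO originates with Aglietti et al. (2020), and Astudillo and Frazier (2021) study the related setting of function networks. Li and Scarlett (2024) and Yan et al. (2024) improve on the MCBO bound and prove lower bounds, the former without noise. In both works the agent observes the intermediate variables. Lu et al. (2020) separate causal algorithms from one particular non-causal algorithm, standard UCB. The exponential lower bound of Malek et al. (2023) uses a reward with many parents. We know of no earlier result that determines how process noise affects the value of intermediate observations.

The closest work technically concerns noisy computation. Evans and Schulman (1999), Polyanskiy and Wu (2017) and Makur and Singh (2024) bound information flow in noisy networks by path counting or percolation. Such bounds show that distant actions hardly matter when $K\theta<1$. Discarding them still leaves $\operatorname{poly}(1/\varepsilon)$ coordinates and an exponential search, which we avoid.

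Our constructions use the amplification ideas of von Neumann (1956), Moore and Shannon (1956) and Valiant (1984), expanding layers as in Pippenger (1985), and a counting argument in the style of Toom (1980). The new requirement is that almost all inputs give statistically indistinguishable outputs.

Lemma 1 combines Doeblin's decomposition with a random-range decomposition in the style of Kalikow (1990). Learning from Fourier coefficients goes back to Linial et al. (1993), and van Doornmalen et al. (2026) study uniform error for low-degree and sparse polynomials. Our use of analytic continuation is inspired by Moitra and Saks (2013) and Barvinok (2016).

## 3 Algorithm

All our reward-only upper bounds come from one explore-then-commit algorithm.

**Statistical model.** Write each $a_i$ in binary, with $1=0.11\ldots$, and index its $j$th digit by $(i,j)$. For a finite set $S$ of digits, let $w_S(a)\in\{\pm1\}$ be their parity. The Walsh coefficients of a function $H$ are $\hat H(S)=\int H(a)w_S(a)\,da$.

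Noise makes the system read only a random set of digits. Let $J=(J_1,\dots,J_{m-1})$ be i.i.d. nonnegative integers, and call node $i$ *open* if $J_i\ge1$. Let $\mathcal C$ be the set of nodes $i<m$ with a directed path to $m$ on which every node except $m$ is open. Put

$$\mathcal I=\{(i,j): i\in\mathcal C,\ 1\le j\le J_i\}.$$

Call $H$ *admissible* if $H=\mathbb E[G_J]$, where each $G_J$ is a function of the digits in $\mathcal I$ with $|G_J|\le1$. The admissible functions form a symmetric convex set.

**Lemma 1.** There is a law for $J_i$, depending only on $p,b,L$, with $\Pr(J_i\ge1)=\theta$ and $\Pr(J_i>j)\le C2^{-j}$, under which $F/b$ is admissible for every SCM in the class.

We fix this law from now on.

> **Algorithm 1** (Reward-only optimization)
>
> **Require:** a finite family $\mathcal S$ of digit sets, and $\delta,\varepsilon\in(0,1)$.
>
> 1. Play $n=\lceil C\delta^{-2}\log(2|\mathcal S|/\varepsilon)\rceil$ independent uniform actions.
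> 2. Compute $\hat c_S=\frac1n\sum_{t\le n} y_t\,w_S(a_t)$ for each $S\in\mathcal S$.
> 3. Choose an SCM in the class whose reward function $F'$ satisfies $|\hat F'(S)-\hat c_S|\le b\delta$ on $\mathcal S$. If there is none, choose any.
> 4. Play a maximizer of $F'$ in all remaining rounds.

Steps 3 and 4 are treated as oracles, and we make no claim about running time.

**Certificates.** Call $(\mathcal S,\delta)$ an *$\varepsilon$-certificate* if every admissible $H$ with $|\hat H(S)|\le\delta$ on $\mathcal S$ has $\|H\|_\infty\le\varepsilon$.

**Lemma 2.** Given an $\varepsilon$-certificate, Algorithm 1 has $\mathbb ER_T\le8b\varepsilon T$ for all $T\ge n/\varepsilon$.

The upper bounds thus reduce to showing that a function which is large at one action has a noticeable Walsh coefficient.

## 4 Theoretical Analysis

Our baseline follows from a standard optimism argument.

**Proposition 1.** On every DAG, $\tau_{\rm all}(\varepsilon)\le(2m/\varepsilon)^C$.

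In the lower bounds, $L$ is a sufficiently large constant and $\theta_0<1$ is an absolute constant.

**Theorem 1 (Above the threshold).**

**(a)** Let the noise be uniform and $K\theta>1$. For every $m$ there is a DAG with at most $m$ nodes and depth $O(\log m)$ on which
$$\tau_Y(c)\ge c\,e^{cm}.$$
The mechanisms come from a fixed finite list of $C^\infty$ functions. In particular, their norms are bounded in any given Matérn RKHS.

**(b)** Let the noise be uniform with $K\theta>1$, or let it be any noise in our class with $\theta\ge\theta_0$. For every $m$ there is a DAG with at most $m$ nodes on which
$$\tau_Y(c)\ge c\,e^{c\sqrt m}.$$
If the noise is bounded, this holds for mechanisms of norm at most $C$ in the RKHS of the squared exponential kernel.

Part (a) and Proposition 1 give an exponential separation. Its exponent is optimal up to a factor $\log m$, by the remark after (1) in Appendix A.1. The agent is given the graph, so the advantage comes from the observations.

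**Theorem 2 (Below the threshold).** If $K\theta<1$, then on every DAG
$$\tau_Y(\varepsilon)\le(2/\varepsilon)^C,$$
and Algorithm 1 achieves $\mathbb ER_T\le CT^{1-c}$. An agent that does not know the graph needs at most $(2/\varepsilon)^C\log(2m)$ rounds. If $K\theta=1$, then $\tau_Y(\varepsilon)$ is still bounded independently of the graph.

For uniform noise, the worst-case cost therefore jumps from bounded in $m$ to exponential in $m$ exactly at $K\theta=1$. For $K=2$ and Gaussian noise of standard deviation $\sigma$, Theorem 2 applies whenever $b\le0.67\sigma$.

We now turn to the example of Sussex et al.

**Theorem 3 (Trees).** Let $\mathcal G$ be the complete $K$-ary tree, directed towards the reward, and let $1/K<\theta<1$.

**(a)** There is $\alpha_+<1$, with $\alpha_+\le\log_K(6K\theta)$, such that
$$\tau_Y(\varepsilon)\le\exp\!\big(C\,m^{\alpha_+}\log^2(m/\varepsilon)\big).$$

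**(b)** For uniform noise there is $\alpha_->0$, with $\alpha_-\ge\log_K(K\theta/6)$, such that every set $O$ of $k$ observed nodes satisfies
$$\tau_O(c)\ge\frac ck\exp\!\big(c\,(m/k)^{\alpha_-}\big).$$

**(c)** For any noise in our class with $\theta\ge\theta_0$, we have $\tau_Y(c)\ge c\exp(m^c)$.

The exponents $\alpha_\pm$ depend only on $K$ and $\theta$. By (a), Gaussian noise of any fixed variance removes the exponential gap on the binary tree. By (a) and (b) with $k=1$, the exponent for uniform noise is $\log_K(K\theta)$ up to an additive error $\log_K6$. Part (b) also shows that polynomial cost requires $k\ge cm/(\log m)^{1/\alpha_-}$.

All proofs are in Appendix A.

## 5 Conclusion

The exponential improvement suggested by Sussex et al. is real on suitable graphs. For uniform noise it occurs precisely when $K\theta>1$, and on noisy trees it weakens to a stretched exponential. These statements concern the time needed to reach a given average regret, not the limit $T\to\infty$ on a fixed graph.

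Three questions remain open: the exact threshold for Gaussian noise, the exact exponent on trees, and whether $\sqrt m$ can be replaced by $m$ in Theorem 1(b).

## References

- V. Aglietti, X. Lu, A. Paleyes, J. González. Causal Bayesian optimization. AISTATS, 2020.
- R. Astudillo, P. Frazier. Bayesian optimization of function networks. NeurIPS, 2021.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- J. van Doornmalen, M. Molina, V. Verdugo, J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
- W. Evans, L. Schulman. Signal propagation and noisy circuits. IEEE Trans. Inf. Theory, 1999.
- S. Kalikow. Random Markov processes and uniform martingales. Israel J. Math., 1990.
- Z. Li, J. Scarlett. Regret bounds for noise-free cascaded kernelized bandits. TMLR, 2024.
- N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.
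- Y. Lu, A. Meisami, A. Tewari, Z. Yan. Regret analysis of bandit problems with causal background knowledge. UAI, 2020.
- A. Makur, J. Singh. Doeblin coefficients and related measures. IEEE Trans. Inf. Theory, 2024.
- A. Malek, V. Aglietti, S. Chiappa. Additive causal bandits with unknown graph. ICML, 2023.
- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
- E. Moore, C. Shannon. Reliable circuits using less reliable relays. J. Franklin Inst., 1956.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- R. Ortner, D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. NeurIPS, 2012.
- N. Pippenger. On networks of noisy gates. FOCS, 1985.
- Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
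- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- S. Sussex, A. Makarova, A. Krause. Model-based causal Bayesian optimization. ICLR, 2023. arXiv:2211.10257.
- A. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 1980.
- L. Valiant. Short monotone formulae for the majority function. J. Algorithms, 1984.
- Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, A. Tajer. Causal bandits with general causal models and interventions. AISTATS, 2024.

## A Appendix

Sections A.1–A.3 prove the upper bounds. Section A.4 develops tools for the lower bounds, which are proved in A.5 and A.6.

### A.1 Preliminaries

**Proof of Lemma 1.** For a closed interval $I$ with midpoint $u$ and length $h$, let
$$p_I(x)=\min_{t\in I}p(x-t)=p(|x-u|+h/2).$$
Its integral is $\Pr(|\omega|>h/2)$.

Fix a node $i$ and an input $(z,a_i)$. Let $I_0=[-b,b]$ and $h_j=\min(2b,L2^{-j})$ for $j\ge1$. On the dyadic interval given by the first $j$ digits of $a_i$, the range of $f_i(z,\cdot)$ has diameter at most $h_j$. Let $I_j$ be the leftmost subinterval of $I_{j-1}$ of length $h_j$ that contains this range. Almost everywhere,
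$$p(\cdot-f_i(z,a_i))=p_{I_0}+\sum_{j\ge1}(p_{I_j}-p_{I_{j-1}}).$$
The terms are nonnegative, and their masses do not depend on $f_i$, $z$ or $a_i$. Term $0$ ignores the input. Term $j$ depends on $a_i$ only through its first $j$ digits.

Draw $J_i$ according to these masses. Then $\Pr(J_i\ge1)=\theta$ and $\Pr(J_i>j)\le\|p\|_\infty h_j$ for $j\ge1$. Draw $X_i$ from the normalized term $J_i$ by applying its quantile function to an independent uniform variable.

Every parent of a node in $\mathcal C\cup\{m\}$ either lies in $\mathcal C$ or is closed, and a closed node ignores its input. Hence $G_J=\mathbb E[f_m(Z_m)\mid J]/b$ depends only on the digits in $\mathcal I$. ∎

Let $H$ be admissible. For a finite set $D$ of digits, let $H_D=\sum_{S\subseteq D}\hat H(S)w_S$ be its average over all other digits. Then $H_D$ is admissible, and directly from the definition,
$$|\hat H(S)|\le\Pr(S\subseteq\mathcal I),\qquad\|H-H_D\|_\infty\le2\Pr(\mathcal I\not\subseteq D).\tag{1}$$
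In particular, if $\Pr(\mathcal I\not\subseteq D)\le\varepsilon/4$, the subsets of $D$ form an $\varepsilon$-certificate with $\delta=\varepsilon2^{-|D|-1}$. Taking the first $C\log(2m/\varepsilon)$ digits of each action and using Lemma 2 gives $\log\tau_Y(\varepsilon)\le Cm\log(2m/\varepsilon)$ on every DAG.

**Proof of Lemma 2.** The variables $y_tw_S(a_t)$ are independent across $t$ and sub-Gaussian, with mean $\hat F(S)$. So with probability at least $1-\varepsilon$ the true SCM is feasible in step 3. In that case $(F-F')/2b$ is admissible, with coefficients at most $\delta$ on $\mathcal S$. Thus $\|F-F'\|_\infty\le2b\varepsilon$, and the chosen action has regret at most $4b\varepsilon$. In total, $\mathbb ER_T\le2bn+6b\varepsilon T$. ∎

**Proof of Proposition 1.** We use optimism with histograms, as in Ortner and Ryabko (2012). Partition the input space of each node into cubes of side $h$. Give a cube visited $n$ times the width
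$$w=C\Big(h+\sqrt{\log(2mT)/\max(n,1)}\Big).$$
With probability $1-1/T$, at all times, each $f_i$ is within $w$ of the empirical mean throughout each cube. The mean of an unvisited cube is taken to be zero. Play an action that maximizes, up to $1/T$, the largest reward of any SCM satisfying these constraints.

Shifting $p$ by $s$ changes it by at most $\|p\|_\infty|s|$ in total variation. Couple the optimistic and true SCMs node by node. The regret of a round is then at most $1/T+C\sum_i\mathbb E w_i$, where $w_i$ is the width at the true input of node $i$.

With probability $1-1/T$, each node visits only $\tilde O(h^{-K-1})$ cubes. Summing the widths gives
$$\mathbb ER_T=\tilde O\big(m(Th+\sqrt{Th^{-K-1}})\big).$$
Take $h=T^{-1/(K+3)}$. ∎

### A.2 Proof of Theorem 2

Assume first that $K\theta<1$.

***Step 1.*** *The set $\mathcal I$ is small and has few likely values.* We show that there are $\lambda\in(1,2)$ and $\kappa\in(0,1)$ such that, on every DAG,
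$$\mathbb E\lambda^{|\mathcal I|}\le C,\qquad\sum_S(\lambda-1)^{|S|}\Pr(S\subseteq\mathcal I)^{1-\kappa}\le C.\tag{2}$$

Choose $x>1$ with $1-\theta+\theta x^K<x$. Give the value $j$ the weight $v_j=\Pr(J_i=j)^{1-\kappa}\lambda^j$. Since $J_i$ has geometric tails, for small $\kappa$ and $\lambda-1$ we have
$$v_0+x^K\sum_{j\ge1}v_j\le x.$$

Explore $\mathcal C$ with a queue that initially holds the parents of $m$. Remove a node and reveal its $J_i$. If it is open, append those of its parents that have never been queued. The weight of a run is the product of the weights of the revealed values.

From a state with $k$ queued nodes, the total weight of all completions is at most $x^k$. This follows by induction on the number of unrevealed nodes, because
$$v_0x^{k-1}+\sum_{j\ge1}v_jx^{k-1+K}\le x^k.$$
Runs correspond bijectively to values of $\mathcal I$, so
$$\sum_I\Pr(\mathcal I=I)^{1-\kappa}\lambda^{|I|}\le x^K.$$
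The first bound in (2) follows at once. For the second, use subadditivity of $t\mapsto t^{1-\kappa}$ and the identity $\sum_{S\subseteq I}(\lambda-1)^{|S|}=\lambda^{|I|}$.

***Step 2.*** *Interpolating between a random action and a fixed one.* Let $H=\mathbb E[G_J]$ be admissible, with all coefficients at most $\delta$ in absolute value. Fix $a$, and for complex $z$ define
$$\phi(z)=\mathbb E\sum_{S\subseteq\mathcal I}z^{|S|}\hat G_J(S)w_S(a)=\mathbb E\sum_{D\subseteq\mathcal I}z^{|D|}(1-z)^{|\mathcal I|-|D|}(G_J)_D(a).$$
The last inner sum has modulus at most $(|z|+|1-z|)^{|\mathcal I|}$. By (2), $\phi$ is holomorphic and bounded by $C$ on the ellipse
$$\Omega=\{z:|z|+|1-z|<\lambda\}.$$
This ellipse contains $1$, and $\phi(1)=H(a)$.

It also contains the closed disc of radius $r=(\lambda-1)/4$ about $0$. On that disc, (1) and (2) give
$$|\phi(z)|\le\sum_Sr^{|S|}|\hat H(S)|\le\delta^\kappa\sum_Sr^{|S|}\Pr(S\subseteq\mathcal I)^{1-\kappa}\le C\delta^\kappa.$$

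We apply the two-constants theorem (see Ransford, 1995). Given a domain $\Omega$, a closed disc $B\subset\Omega$ and $z_0\in\Omega$, there is $\gamma\in(0,1]$ such that every bounded holomorphic $\phi$ on $\Omega$ satisfies
$$|\phi(z_0)|\le\big(\sup\nolimits_B|\phi|\big)^\gamma\big(\sup\nolimits_\Omega|\phi|\big)^{1-\gamma}.$$
Our ellipse and disc do not depend on the graph. Hence
$$\|H\|_\infty\le C\delta^{\kappa\gamma}.\tag{3}$$

***Step 3.*** *The certificate.* Take $\delta=(\varepsilon/C)^{1/(\kappa\gamma)}$ and $\mathcal S=\{S:\Pr(S\subseteq\mathcal I)>\delta\}$. By (1) and (3), this is an $\varepsilon$-certificate.

The first bound in (2) shows that every $S\in\mathcal S$ has $|S|\le C\log(2/\delta)$. The second then gives $|\mathcal S|\le(2/\delta)^C$. Lemma 2 yields the bound on $\tau_Y$, and choosing $\varepsilon$ as a small negative power of $T$ yields the regret bound.

***Step 4.*** *Unknown graph.* Let step 3 of Algorithm 1 also search over graphs, and let $\mathcal S$ be the union of the families of all graphs. Its members have at most $C\log(2/\delta)$ digits, each at a position at most $C\log(2/\delta)$. So $\log|\mathcal S|\le C\log^2(2/\delta)\log(2m)$.

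Now $H=(F-F')/2b$ is an average of functions admissible for two different graphs, with random sets $\mathcal I$ and $\mathcal I'$. Its interpolant $\phi$ is still bounded on $\Omega$. Also $|\hat H(S)|\le\max\{\Pr(S\subseteq\mathcal I),\Pr(S\subseteq\mathcal I')\}$. Thus (3) and the proof of Lemma 2 hold with adjusted constants.

***Step 5.*** *The critical case.* Let $K\theta=1$. Then $|\mathcal C|$ is dominated by the total progeny of a critical branching process with $\operatorname{Bin}(K,\theta)$ offspring, which is almost surely finite. So there is $s$, independent of the graph, with $\Pr(|\mathcal C|>s)\le\varepsilon/8$.

At most $K^{s+1}$ nodes have a path of length at most $s$ to the reward. Let $D$ consist of their first $j$ digits, where $K^{s+1}\Pr(J_i>j)\le\varepsilon/8$. Then $\Pr(\mathcal I\not\subseteq D)\le\varepsilon/4$, and the certificate following (1) applies. ∎

### A.3 Proof of Theorem 3(a)

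The plan is to average out most of the tree while keeping part of the value at a given action. Noise limits how many branches we can be forced to retain.

Put the reward at depth $0$ and the sources at depth $N$. The *branch* of a node is the node together with its ancestors. Fix $\ell\ge1$ and set
$$\rho=\theta^\ell,\qquad\Lambda=K^\ell-K+2eK\rho,\qquad r=\lfloor N/\ell\rfloor.$$
Since $K\theta>1$, we have $\Lambda\ge2$.

***Step 1.*** *Marked nodes.* For each node at depth $i\ell$ with $i<r$, choose $K$ paths of $\ell$ nodes, one leading from each of its parents to depth $(i+1)\ell$. Mark their far endpoints. All these paths are disjoint. Hence a set $U$ of marked nodes lies in $\mathcal C$ with probability at most $\rho^{|U|}$.

Let $E_v$ average over all actions in the branch of $v$, and let $\nabla_v=\mathrm{Id}-E_v$. These operators commute, and their norms with respect to $\|\cdot\|_\infty$ are at most $1$ and $2$. A set as subscript denotes a product.

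If $v\notin\mathcal C$, its whole branch misses $\mathcal C$, so $\nabla_vG_J=0$. For admissible $H$ and sets $U,V$ of marked nodes, it follows that
$$\|\nabla_UE_VH\|_\infty\le(2\rho)^{|U|}.\tag{4}$$

***Step 2.*** *Pruning.* Suppose $|H(a)|\ge\varepsilon$. Start with $U_0=V_0=\emptyset$. At stage $i$, a node is *alive* if it lies in no branch of a node of $V_i$. Let $n_i$ count the alive nodes at depth $i\ell$, and let $M_i=n_0+\dots+n_i$. For $i<r$, let $W$ be the set of $Kn_i$ marked nodes chosen for them.

We have $\mathrm{Id}=\sum_{S\subseteq W}\nabla_SE_{W\setminus S}$, and the weights $(2e\rho)^{|S|}(1+2e\rho)^{-|W|}$ sum to one. So for some $S\subseteq W$, the sets $U_{i+1}=U_i\cup S$ and $V_{i+1}=V_i\cup(W\setminus S)$ satisfy
$$|\nabla_{U_{i+1}}E_{V_{i+1}}H(a)|\ge(2e\rho)^{|S|}e^{-2e\rho Kn_i}\,|\nabla_{U_i}E_{V_i}H(a)|.$$
Iterating,
$$|\nabla_{U_{i+1}}E_{V_{i+1}}H(a)|\ge\varepsilon\,(2e\rho)^{|U_{i+1}|}e^{-2eK\rho M_i}.\tag{5}$$
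Comparing (5) with (4) gives
$$|U_{i+1}|\le\log(1/\varepsilon)+2eK\rho M_i.$$
Moreover $n_{i+1}=(K^\ell-K)n_i+|S|$. Summing over the stages,
$$M_{i+1}=1+(K^\ell-K)M_i+|U_{i+1}|\le\Lambda M_i+\log(e/\varepsilon).$$
Therefore $|U_r|\le M_r\le M:=2\Lambda^{N/\ell}\log(e/\varepsilon)$.

At the end, at most $K^\ell M$ nodes are alive, and $E_{V_r}H$ depends only on their actions. By (5) and $\|\nabla_{U_r}\|\le2^{|U_r|}$,
$$\|E_{V_r}H\|_\infty\ge e^{-CM}.\tag{6}$$

***Step 3.*** *The certificate.* Let $D$ consist of the first $d=\lceil\log_2(Cm/\varepsilon)\rceil$ digits of every action, so that $\|H-H_D\|_\infty\le\varepsilon$ by (1).

If $\|H\|_\infty>2\varepsilon$, apply Step 2 to $H_D$. The function $E_{V_r}H_D$ is a sum of at most $2^{dK^\ell M}$ terms $\hat H(S)w_S$ with $S\subseteq D$. By (6), one of them has $|\hat H(S)|>e^{-CdM}$. So the subsets of $D$ form a $2\varepsilon$-certificate with $\delta=e^{-CdM}$. Lemma 2 gives
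$$\log\tau_Y(\varepsilon)\le C\Lambda^{N/\ell}\log^2(m/\varepsilon).$$

For $\ell=1$ we have $\Lambda=2eK\theta<6K\theta$. For any $\ell$ with $2e\theta^\ell<1$ we have $\Lambda^{1/\ell}<K$. Take $\alpha_+=\log_K\Lambda^{1/\ell}$ for the better of these two choices, and use $K^N\le m$. ∎

### A.4 Tools for the lower bounds

**Lemma 3.** Consider SCMs indexed by a random secret $s$, and a null SCM, with $\max F_s\ge\max F_{\rm null}+\Delta$ for all $s$. Suppose that, for each $s$ and $a$, one round of SCM $s$ can be coupled with one round of the null so that the observed nodes and the value of $f_m$ agree, except with probability $\delta_s(a)$. If $\mathbb E_s\delta_s(a)\le\delta$ for every $a$, then $\tau_O(\Delta/3)\ge\Delta/(4b\delta)$.

*Proof.* Run the algorithm on both SCMs with the same internal randomness, coupling the rounds until the first disagreement. The actions of the null run are independent of $s$, so a disagreement occurs with probability at most $T\delta$. The expected average reward is therefore at most $\max F_{\rm null}+2bT\delta$. For $T\le\Delta/(4b\delta)$, the expected average regret is at least $\Delta/2$. ∎

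**Gates.** Fix $x_0<x_1$. A node is *silent* if its value is at most $x_0$, and *fires* if its value is at least $x_1$. Let $\chi$ be a $C^\infty$ function into $[0,1]$ that is $0$ on silent values and $1$ on firing values. We implement a monotone Boolean gate with multilinear extension $\tilde g$ by
$$f(z)=b\,\big(2\tilde g(\chi(z_1),\chi(z_2),\dots)-1\big).$$
The node is *on* if its firing parents satisfy the gate, and then $f=b$. It is *off* if its non-silent parents do not satisfy the gate, and then $f=-b$.

**Secrets.** Let $\psi_1,\dots,\psi_Q:[0,1]\to[0,1]$ be $C^\infty$ bumps of height one with disjoint supports. Each source $i$ has an independent uniform secret $s_i\in\{1,\dots,Q\}$ and mechanism $b(2\psi_{s_i}(a_i)-1)$. It is *matched* if $\psi_{s_i}(a_i)>0$, off if unmatched, and on if $\psi_{s_i}(a_i)=1$.

A fixed action matches the sources independently, each with probability at most $1/Q$. The *correct action* turns them all on. In the null SCM the sources have mechanism $-b$, and the other mechanisms are unchanged.

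**Noise.** We allow each mechanism to be perturbed by at most $\zeta$ while staying in $[-b,b]$. We need two properties.

- **(P1)** A node that is on fires with probability at least $\vartheta$, where $1/K<\vartheta<1$.
- **(P2)** The law of a node that is off dominates $(1-\eta)\nu$, for a fixed probability measure $\nu$ on silent values.

A node that is on fires with probability at least $\Pr(\omega\ge x_1-b+\zeta)$. The law of a node that is off dominates $p_{[-b,-b+\zeta]}$, whose mass on silent values tends to $\Pr(\omega\le x_0+b)$ as $\zeta\to0$. This gives the two cases we use.

- *Uniform noise.* We may assume $b=\theta\le1$. Take $x_0=1-b$. Any $\vartheta\in(1/K,\theta)$ and any $\eta>0$ are attained for small $x_1-x_0$ and $\zeta$. If $\zeta=0$, then $\eta=0$.
- *Noise with $\theta\ge\theta_0$.* Take $x_0=0$. As $x_1,\zeta\to0$, both probabilities tend to $(1+\theta)/2>\theta_0$. So any $\vartheta\in(1/K,\theta_0]$ is attained with $\eta=1-\theta_0$.

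**Lit nodes.** Give each node an independent coin with success probability $\vartheta$. A source is *lit* if its coin succeeds. Any other node is lit if its coin succeeds and its lit parents satisfy its gate. By (P1), the SCM under the correct action can be coupled so that every lit node fires.

An OR of $K$ independent inputs, each lit with probability $u$, is lit with probability
$$g(u)=\vartheta\,(1-(1-u)^K).$$
This function is increasing and concave, with $g(0)=0$ and $g'(0)=K\vartheta>1$. It has a unique fixed point $u^*\in(0,\vartheta]$, which attracts every positive starting point. Also $g(u)\ge\min(u,u^*)$.

**Active nodes.** Declare each node *faulty* independently with probability $\eta$. A node is *active* if it is faulty, if it is a matched source, or if its active parents satisfy its gate.

Generate SCM $s$ and the null in topological order, with the same active set and the same randomness:

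- Draw an inactive node from $\nu$.
- Draw a node that is active only because it is faulty from the normalized remainder in (P2).
- Draw every other node from its conditional law.

By induction, inactive nodes are silent. So the nodes in the first two cases are off, and both SCMs have the correct law. Under this coupling, a node can differ between the two SCMs only if a path of active nodes joins a source to it.

### A.5 Proof of Theorem 1

We build a circuit that preserves a large density of lit nodes and destroys a small density of active ones.

***Step 1.*** *The layers.* Let $u_0=u^*/3$. Choose $\ell$ so that the $\ell$th iterate of $g$ maps $\vartheta^7u_0^8$ to at least $2u_0$, and put $D=K^\ell$.

A *unit* is a complete $K$-ary OR tree of depth $\ell$ applied to $D$ conjunctions. Each conjunction has eight input wires and consists of seven binary AND gates. Thus a unit has $8D$ wires and at most $8D$ nodes. Units and sources are called *cells*. A unit is lit or active when its output is.

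Let $n\ge n_*$ be powers of two, where $n_*$ is a large constant. Layer $0$ consists of $n$ sources. It is followed by $h$ layers of $n$ units, and then by layers of $n/2,n/4,\dots,n_*$ units. We take $h=0$ for (a) and $h=n$ for (b). Each wire is attached to a cell of the preceding layer. An AND gate whose two wires coincide has one parent.

***Step 2.*** *Expansion.* A set $A$ of cells *covers* a unit if it contains all eight inputs of one of its conjunctions. Fix $\beta\in(0,u_0)$ with $4e^5D\beta^3\le3^{-4}$. We require:

> **(E)** Every set of $k\le\beta w$ cells in a layer of width $w$ covers at most $k/4$ units of the next layer.

Attach the wires independently and uniformly. With $j=\lfloor k/4\rfloor+1$, the probability that (E) fails at size $k\ge1$ is at most
$$\binom wk\binom wj\big(D(k/w)^8\big)^j\le\Big(\frac{ew}k\Big)^k\big(4eD(k/w)^7\big)^{k/4}=\big(4e^5D(k/w)^3\big)^{k/4}\le3^{-k}.$$
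So (E) holds for a given layer with probability at least $1/2$. Draw the wiring of each layer independently, conditioned on (E).

***Step 3.*** *The correct action reaches the reward.* Suppose at least a fraction $u_0$ of some layer is lit. Under unconditioned wiring, the $w'$ units of the next layer are lit independently with probability at least $2u_0$. By Chernoff's bound, fewer than $u_0w'$ are lit with probability at most $e^{-u_0w'/4}$. Conditioning on (E) at most doubles this. The same bound holds for the sources.

For large $n_*$, these failure probabilities sum to at most $1/2$. We can therefore fix a wiring that satisfies (E) and lights at least $u_0n_*$ cells of the last layer with probability at least $1/2$. Some set $B$ of $\lceil u_0n_*\rceil\ge2$ cells of that layer is then entirely lit with probability at least $2^{-n_*-1}$.

Feed $B$ into a binary AND tree whose last gate is the reward. The graph depends only on $K,\vartheta,n,h$. Under the correct action, the reward node is on with probability at least $c_1=2^{-n_*-1}\vartheta^{n_*}$. For $\zeta\le b$ this gives
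$$\max F_s\ge-b+c_1b\quad\text{for every secret }s.\tag{7}$$

***Step 4.*** *A fixed action activates few cells.* Fix an action and draw the secret at random. Call a cell *bad* if it contains a faulty node or is a matched source. Cells are bad independently, with probability at most $\xi=8D\eta+1/Q$.

Call a layer *clean* if at most a fraction $\beta/2$ of its cells are bad. A layer of width $w$ is unclean with probability at most $y^w$, where $y=(2e\xi/\beta)^{\beta/2}$.

An active unit that is not bad is covered by the active cells of the preceding layer. As long as the layers are clean, induction using (E) shows that at most a fraction $\beta$ of each is active. Indeed, a layer of width $w$ has at most $\beta(2w)/4+\beta w/2=\beta w$ active cells.

Since $|B|>\beta n_*$, the reward node is inactive whenever all layers are clean and the final AND tree has no fault.

***Step 5.*** *Proof of (a).* Take $h=0$ and $\zeta=\eta=0$, and choose $Q$ so that $y\le1/2$. Only layer $0$ can be unclean. Except with probability $2^{-n}$, the reward node is inactive. In that case $Y$ agrees in the two SCMs, and $f_m=-b$ in both.

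Also $F_{\rm null}\equiv-b$. By (7), Lemma 3 applies with $\Delta=c_1b$ and $\delta=2^{-n}$. The graph has $O(n)$ nodes and depth $O(\log n)$.

***Step 6.*** *Proof of (b).* Take $h=n$. Faults can now carry information forward, so we must show that the constant-width layers erase it.

Suppose layers $0,\dots,h$ are clean, and a path of active nodes joins a source to the output of a cell $v$ in layer $h$. Let $W$ be the set of cells joined to $v$ by a directed chain of active cells, including $v$. Let $W_t$ be its part in layer $t$. Then $|W|>h$.

Every cell of $W_0$ is bad. Every cell of $W_t$ that is not bad is covered by $W_{t-1}$. By (E), $W_t$ has at most $|W_{t-1}|/4$ such cells. Summing over $t$ shows that at least half of $W$ is bad.

For a given $v$, there are at most $(8eD)^k$ candidates for $W$ of size $k$, since this bounds the number of rooted subtrees of that size in the $8D$-ary tree. Each candidate is at least half bad with probability at most $2^k\xi^{k/2}$. The two SCMs therefore agree on the outputs of layer $h$ and on everything after it, except with probability
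$$\delta\le(n+1)y^n+n\sum_{k>n}\big(16eD\sqrt\xi\big)^k\le2^{-n},$$
provided $\xi$ is small enough.

It remains to bound the null reward. The reward node is active with probability at most
$$(n+1)y^n+\sum_{j\ge0}y^{2^j}+n_*\eta.$$
This is at most $c_1/8$ for small $\xi$, uniformly in $n$. If $\zeta\le c_1b/4$, then $\max F_{\rm null}\le-b+c_1b/2$. By (7), Lemma 3 applies with $\Delta=c_1b/2$. The graph has $O(n^2)$ nodes.

The required bound on $\xi$ depends only on $K$ and $\vartheta$. For uniform noise we meet it by taking $Q$ large and $\zeta$ small. For general noise we use in-degree two and $\vartheta=3/4$, take $Q$ large, and choose the absolute constant $\theta_0$ close to one.

Finally, suppose the noise is bounded, so that the input domains are compact. The squared exponential RKHS is uniformly dense in the continuous functions on a compact set. Shrink each of our finitely many mechanisms slightly towards zero and approximate it. This gives RKHS functions with values in $[-b,b]$, within $\zeta$ of the originals. Their norms and Lipschitz constants do not depend on $n$. ∎

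### A.6 Proof of Theorem 3(b) and (c)

**Proof of (b).** Take $\zeta=\eta=0$ and $\vartheta\ge2\theta/3$.

***Step 1.*** *Blocks.* A *block* is a circuit on a complete $K$-ary tree of some depth $\ell$ with the following properties, for some $r\ge2$ and $u_0\in(0,\vartheta]$:

- Its output is active only if at least $r$ inputs are active.
- If its inputs are lit independently with probability at least $u_0$, its output is lit with probability at least $u_0$.

One level of AND gates followed by enough levels of OR gates is a block, with $r=K$ and $u_0=u^*/3$.

If $r=\lfloor K\theta/3\rfloor\ge2$, we use instead a single gate that tests for at least $r$ ones. This is a block with $u_0=\vartheta/2$, because a binomial variable reaches the integer part of its mean with probability at least $1/2$.

In both cases $\alpha_-:=\ell^{-1}\log_Kr$ is positive and at least $\log_K(K\theta/6)$.

If the inputs of a block are active independently with probability at most $q$, its output is active with probability $q'\le(K^\ell q)^r$. Hence $K^{2\ell}q'\le(K^{2\ell}q)^r$. Take $Q\ge eK^{2\ell}$. For any fixed action, the output of $j$ stacked levels of blocks is then active with probability at most $\exp(-r^j)$. It is lit with probability at least $u_0$.

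***Step 2.*** *Avoiding the observed nodes.* We may assume $K^N\ge2k$, since otherwise the claim is trivial. Let $j\ge0$ be maximal such that $d=N-j\ell$ satisfies $K^d\ge2k$.

At least half of the branches at depth $d$ contain no observed node. Fill these with $j$ levels of blocks. Give the nodes of the other branches the mechanism $-b$; they are never lit or active. Use OR gates at all depths less than $d$.

Unless a node at depth $d$ is active, every observed node is inactive. Since $K^d<2kK^\ell$, the coupling in Lemma 3 holds with
$$\delta=K^d\exp(-r^j)\le Ck\exp\!\big(-c(m/k)^{\alpha_-}\big).$$

Let $u_v$ be the probability that $v$ is lit. At an OR gate, the AM–GM inequality gives $u_v\ge g(\bar u)\ge\min(\bar u,u^*)$, where $\bar u$ is the mean over the parents. So the average of $\min(u_v,u^*)$ over a level does not decrease towards the reward. At depth $d$ it is at least $\min(u_0,u^*)/2$.

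Thus $\max F_s\ge-b+c$ for every $s$, while $F_{\rm null}\equiv-b$. Lemma 3 completes the proof. ∎

**Proof of (c).** Use a binary subtree, with $\zeta=0$, $x_0=0$ and $\eta=1-\vartheta=1-\theta_0$. Nodes that are off can now fire, so an AND gate reveals information about a single input. We use a one-time pad to prevent this.

***Step 1.*** *Restoring formulas.* A level of AND gates followed by a level of OR gates acts on independent bits by $u\mapsto1-(1-u^2)^2$. The iterates of this map send $1/4$ to $0$ and $3/4$ to $1$. Choose $\ell$ such that $\ell$ iterations bring them within $0.01$ of these limits. Choose $\theta_0$ so that $2\cdot4^\ell\eta\le0.04$.

By a union bound over its nodes, the resulting formula on $4^\ell$ independent inputs has two properties:

- If each input is non-silent with probability at most $1/4$, the output is non-silent with probability at most $0.05$.
- If each input fires with probability at least $3/4$, the output fires with probability at least $0.95$.

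***Step 2.*** *Pad gates.* A *stage* feeds two restoring formulas into a node with mechanism
$$f(z_1,z_2)=b\,\big(2\Psi(\Phi(z_1)+\Phi(z_2))-1\big).$$
Here $\Phi$ is the distribution function of a formula's output at that stage under the null. It is $\|p\|_\infty$-Lipschitz. The function $\Psi:\mathbb R\to[0,1]$ is smooth and has period one. Modulo one, it equals $1$ on $[-0.1,0]$ and vanishes outside $[-0.15,0.05]$.

Stack $j=\lfloor N/(2\ell+1)\rfloor$ stages, ending at the reward; we may assume $j\ge1$. The inputs of the first stage ignore their parents and act as sources.

If either input of a pad gate has its null law, then $\Phi(z_1)+\Phi(z_2)$ is uniform modulo one, because the inputs are independent. The value of the mechanism then has its null law, whatever the other input is.

Under the null, a pad gate is non-silent with probability at most $0.2+\eta\le1/4$, and a source with probability at most $\eta$. So at every stage $\Phi\ge0.95$ on firing values.

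Under the correct action, induction shows that both inputs of each pad gate fire with probability at least $0.9$. When they do, $\Psi=1$. So the gate fires with probability at least $0.9-\eta\ge3/4$, which continues the induction. Hence $\max F_s\ge0.8b$, while $F_{\rm null}\le-0.6b$.

***Step 3.*** *Secrecy.* Call a source *touched* if it is matched. Call a pad gate touched if each of its two formulas has a touched input. By induction, every untouched source or pad gate has its null law, jointly with the value of its mechanism.

For a fixed action, each stage sends the probability $q$ of being touched to at most $(4^\ell q)^2$. With $Q\ge16^\ell e$, the reward is touched with probability at most $\exp(-2^j)$. Since $2^j\ge m^c$ for large $m$, Lemma 3 gives the claim. ∎
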